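\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Sharp Complexity of Policy Gradient for the Stochastic Linear-Quadratic Control Problem in Infinite Horizon}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The policy gradient (PG) method converges linearly for the infinite-horizon stochastic linear-quadratic (SLQ) problem, but the iteration bound of Zhang and Jia grows like the eighth power of the initial cost, multiplied by $\log(1/\eps)$. In this paper we determine the true worst-case complexity. Let $\delta_0$ be the initial optimality gap, $h_0$ a normalized version of it, and $\chi$ the condition number of the Hessian at the optimum. Gradient descent reaches accuracy $\eps$ in $\Theta(\chi h_0^3(h_0+\log(\delta_0/\eps)))$ iterations with the best constant stepsize, and in $\Theta(\chi(h_0^3+\log(\delta_0/\eps)))$ iterations with exact line search. All implied constants are absolute. The second upper bound also holds for an Armijo rule that uses no system constants, and its exponent drops from three to two in the absence of noise. We also give the sharp bound for the gradient flow. The cost weights may be indefinite.
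\end{abstract}

\noindent\textbf{Keywords:} Stochastic linear-quadratic control, policy gradient method, iteration complexity, lower bounds, indefinite weights

\section{Introduction}

Policy gradient methods are among the basic tools of reinforcement learning. Linear-quadratic control is a standard setting for their theory, because the optimization problem is nonconvex and yet explicit enough for a global analysis \citep{hu}. These methods start from a stabilizing gain, whose cost may be very large. It is therefore natural to ask how the running time depends on that cost.

We study this question for the system $[A,C;B,D]$,
\[
dX(t)=[AX(t)+Bu(t)]\,dt+[CX(t)+Du(t)]\,dW(t),\qquad t\ge0,
\]
with cost functional
\[
\mathbb{E}\int_0^{\infty}\big[X(t)^\top QX(t)+u(t)^\top Ru(t)\big]\,dt .
\]
Here $A,C\in\mathbb{R}^{n\times n}$, $B,D\in\mathbb{R}^{n\times m}$, and $Q,R$ are symmetric. The process $W$ is a scalar Brownian motion, and $X(0)$ is square integrable and independent of $W$. The solution through a stochastic algebraic Riccati equation (SARE) goes back to \citet{wonham}. When the control enters the diffusion, the problem can be well posed even for indefinite $R$ \citep{chen,rami,sun}.

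\medskip
\textbf{Related work.} \citet{fazel} proved global convergence of PG for the discrete-time regulator by means of gradient domination. Continuous-time deterministic versions are due to \citet{bu}, \citet{fatkhullin} and \citet{mohammadi}. In discrete time, \citet{gravell} treated multiplicative noise, and \citet{bumesbahi} treated indefinite weights, assuming that a strict local minimizer exists.

Our starting point is the work of \citet{zhangjia} on the problem above with $Q,R\succ0$. Their Theorems 4.1 and 4.2 give exponential convergence of the gradient flow and linear convergence of gradient descent. Write $J_0$ for the initial cost and $\delta_0$ for the initial optimality gap. For a fixed system with $B,D\neq0$, their gradient domination constant grows like $J_0^3$ and their smoothness constant like $J_0^5$. The resulting guarantee is $O(J_0^8\log(\delta_0/\eps))$ iterations.

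For deterministic systems, \citet{cjs} proved a saturating gradient domination inequality on the whole stabilizing set; see also \citet{sontag}. \citet{cjsb} combined it with stepsizes bounded by the inverse smoothness constant of the current sublevel set. We are not aware of earlier matching upper and lower bounds on the number of iterations as a function of the initial cost.

\medskip
\textbf{Contribution.} Section 2 defines three constants $\mu,\chi,\kappa$ that depend only on the problem. Put $h_0=1+\kappa^2\delta_0$. The table lists the time, or the number of iterations, needed to reach an optimality gap $\eps$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Method & \citet{zhangjia} & This paper (worst case)\\
\hline
Gradient flow & $O\big(J_0^3\log\frac{\delta_0}{\eps}\big)$ & $\Theta\big(\mu^{-1}(h_0+\log\frac{\delta_0}{\eps})\big)$\\
Constant stepsize & $O\big(J_0^8\log\frac{\delta_0}{\eps}\big)$ & $\Theta\big(\chi h_0^3(h_0+\log\frac{\delta_0}{\eps})\big)$\\
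Exact line search & not analyzed & $\Theta\big(\chi(h_0^3+\log\frac{\delta_0}{\eps})\big)$\\
\hline
\end{tabular}
\end{center}
The constants in the last column are absolute, and in particular independent of $n$ and $m$. For the upper bounds, the assumption $Q,R\succ0$ is replaced by the existence of a unique optimal gain, which is necessary for global convergence to a single gain. The lower bounds hold already for $Q,R\succ0$ and $n=m\le3$. With line search, the initial gain contributes only an additive term and does not affect the linear rate.

The analysis also improves on the deterministic theory. If $C=D=0$, line search needs $O(\chi(h_0^2+\log(\delta_0/\eps)))$ iterations. In contrast, we show that stepsizes limited by the smoothness constant of the current sublevel set can require order $\chi h_0^4$ iterations.

The main new estimate bounds the Hessian by a multiple of $h^2(1+\|\nabla J\|_F)$, where $h$ is the normalized gap at the current gain. Conditions of this type were introduced in optimization by \citet{zhsj}, and related ones were used for tabular PG by \citet{mei}. Our gradient domination inequality follows the strategy of \citet{cjs}. It extends their result to controlled diffusions and indefinite weights, with optimal constants.

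Section 2 states the problem. Section 3 gives the properties of the feasible set and of the cost. Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Auxiliary lemmas and two longer proofs are in the appendices.

\medskip
\textbf{Notation.} $\mathbb{S}^n$ is the space of symmetric $n\times n$ matrices, ordered by $\preceq$, and $\lambda_1(\cdot)$ is the least eigenvalue. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle U,V\rangle=\Tr(U^\top V)$. The conjugate transpose is $U^H$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

\section{Preliminaries and problem statement}

\subsection{Mean-square stabilizability}

\begin{defi}
A gain $K\in\mathbb{R}^{m\times n}$ is a stabilizer if, under $u=KX$, we have $\mathbb{E}|X(t)|^2\to0$ for every initial state. The set of stabilizers is denoted by $\cK$.
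\end{defi}

Put $A_K=A+BK$ and $C_K=C+DK$, and define the mutually adjoint operators
\[
\cL_K(V)=A_KV+VA_K^\top+C_KVC_K^\top,\qquad
\cL_K^*(V)=A_K^\top V+VA_K+C_K^\top VC_K .
\]
We use the following standard criterion; see \citet[Theorem 1]{rami}.

\begin{thm}\label{thm:lyap}
$K\in\cK$ if and only if $\cL_K(V)\prec0$ for some $V\succ0$. In that case $-\cL_K$ and $-\cL_K^*$ are invertible on $\mathbb{S}^n$, and their inverses preserve both positive semidefiniteness and positive definiteness.
\end{thm}

In particular, $\cK$ is open.

\subsection{Problem statement}

Let $\Sigma_0=\mathbb{E}X(0)X(0)^\top$. For $K\in\cK$ define $Y_K$ and $P_K$ by
\[
\cL_K(Y_K)+\Sigma_0=0,\qquad \cL_K^*(P_K)+Q+K^\top RK=0 .
\]
Under $u=KX$ we have $Y_K=\mathbb{E}\int_0^\infty XX^\top dt$, so the cost is
\[
J(K)=\Tr\big((Q+K^\top RK)Y_K\big)=\Tr(P_K\Sigma_0).
\]
These functions of $K$ are smooth on $\cK$. We set $J=+\infty$ outside $\cK$ and make two assumptions throughout.
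\begin{itemize}
\item[(H1)] $\Sigma_0\succ0$.
\item[(H2)] $J$ has exactly one minimizer $K_*$ in $\cK$.
\end{itemize}
Theorem \ref{thm:lyap} gives $Y_K\succ0$, together with the comparison principle
\begin{equation}\label{eq:comp}
-\cL_K(V)\preceq c\,\Sigma_0\quad\Longrightarrow\quad V\preceq c\,Y_K
\qquad(K\in\cK,\ V\in\mathbb{S}^n).
\end{equation}
Define
\[
M_K=RK+B^\top P_K+D^\top P_KC_K,\qquad N_K=R+D^\top P_KD .
\]
A subscript $*$ means evaluation at $K_*$. The next lemma is the usual cost difference identity.

\begin{lem}
If $K$ and $K'=K+E$ belong to $\cK$, then
\begin{align}
-\cL_{K'}^*(P_{K'}-P_K)&=E^\top M_K+M_K^\top E+E^\top N_KE,\label{eq:Pdiff}\\
J(K')-J(K)&=2\langle M_KY_{K'},E\rangle+\Tr(E^\top N_KEY_{K'}).\label{eq:Jdiff}
\end{align}
\end{lem}

\begin{proof}
The left side of \eqref{eq:Pdiff} equals $\cL_{K'}^*(P_K)+Q+K'^\top RK'$. Expand it in $E$ and use the equation for $P_K$. Taking the inner product with $Y_{K'}$ gives \eqref{eq:Jdiff}.
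\end{proof}

\begin{lem}\label{lem:opt}
A gain $K\in\cK$ is the unique minimizer of $J$ if and only if $M_K=0$ and $N_K\succ0$.
\end{lem}

\begin{proof}
Sufficiency follows from \eqref{eq:Jdiff}. At a minimizer, the first-order term $2\langle M_KY_K,E\rangle$ vanishes for all $E$, so $M_K=0$. For a small nonzero $E=vw^\top$, the cost difference is then $(v^\top N_Kv)(w^\top Y_{K+E}w)$. Uniqueness forces $v^\top N_Kv>0$.
\end{proof}

Thus (H2) says that the SARE has a stabilizing solution $P_*$ with $R+D^\top P_*D\succ0$. It is classical that this holds if the system is stabilizable and $Q,R\succ0$ \citep{rami,sun}. Hence the setting of \citet{zhangjia} is included.

Write $\Delta=K-K_*$ and $Z=P_K-P_*$. By \eqref{eq:Pdiff} and \eqref{eq:Jdiff}, $Z\succeq0$ and
\begin{equation}\label{eq:gap}
\delta(K):=J(K)-J(K_*)=\Tr(Z\Sigma_0)=\Tr(\Delta^\top N_*\Delta Y_K).
\end{equation}
Our bounds involve the constants
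\begin{gather*}
\mu=\lambda_1(N_*)\lambda_1(Y_*),\qquad \ell=\|N_*\|\,\|Y_*\|,\qquad \chi=\ell/\mu,\\
\kappa=2\|\Sigma_0^{-\frac12}BN_*^{-\frac12}\|\,\|\Sigma_0^{-\frac12}Y_*^{\frac12}\|
+\|\Sigma_0^{-\frac12}DN_*^{-\frac12}\|\big(1+2\|\Sigma_0^{-\frac12}C_*Y_*^{\frac12}\|\big),
\end{gather*}
and the normalized gap
\[
h(K)=1+\kappa^2\delta(K).
\]
We omit the argument $K$ when it is clear, and write $\delta_j=\delta(K_j)$ and $h_j=h(K_j)$.

\section{Properties of the feasible set and the cost}

\subsection{Sublevel sets}

Since the weights may be indefinite, we compare each gain with the optimal one instead of using $\lambda_1(Q)$ and $\lambda_1(R)$.

\begin{lem}\label{lem:bounds}
Let $K\in\cK$ and $r=\|N_*^{1/2}\Delta Y_*^{1/2}\|_F$. Then
\begin{gather}
\sqrt\mu\,\|K-K_*\|_F\le r\le\sqrt\delta+\kappa\delta,\label{eq:dist}\\
\frac{2}{3h}Y_*\preceq\frac{1}{1+\kappa r}Y_*\preceq Y_K\preceq3hY_*,\qquad N_*\preceq N_K\preceq hN_* .\label{eq:YN}
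\end{gather}
\end{lem}

\begin{proof}
The first inequality follows from the definition of $\mu$. For the others, Lemma \ref{lem:norm} allows us to assume $Y_*=I$ and $N_*=I$. Put $Y=Y_K$, $\rho=\|Y\|$ and $s=\kappa^2\delta$. By \eqref{eq:gap}, $\|\Delta Y^{1/2}\|_F^2=\delta$. Lemma \ref{lem:pert} gives
\begin{align*}
-\cL_{K_*}(Y)&=\Sigma_0+\cB(\Delta Y)+D\Delta Y\Delta^\top D^\top\preceq(1+\sqrt{s\rho}+s)\Sigma_0,\\
-\cL_K(I)&=\Sigma_0-\cB(\Delta)-D\Delta\Delta^\top D^\top\preceq(1+\kappa r)\Sigma_0 .
\end{align*}
By \eqref{eq:comp}, the first line implies $\rho\le1+\sqrt{s\rho}+s\le1+\frac32s+\frac12\rho$. Hence $\rho\le3h$.

The second line implies $I\preceq(1+\kappa r)Y$. Therefore $r^2\le(1+\kappa r)\delta$, which gives $r\le\sqrt\delta+\kappa\delta$. It follows that $1+\kappa r\le1+\sqrt s+s\le\frac32h$.

Finally, $N_K=I+D^\top ZD$ with $Z\succeq0$. Since $DD^\top\preceq\kappa^2\Sigma_0$, we have $\Tr(D^\top ZD)\le\kappa^2\Tr(Z\Sigma_0)=s$.
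\end{proof}

\begin{corollary}\label{cor:compact}
For every $K_0\in\cK$, the set $\cK_0=\{K\in\cK:J(K)\le J(K_0)\}$ is compact.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:bounds}, any sequence $K_i\in\cK_0$ has a subsequence along which $(K_i,Y_{K_i})\to(K,Y)$ with $Y\succ0$. Then $\cL_K(Y)=-\Sigma_0$, so $K\in\cK$ by Theorem \ref{thm:lyap}. Continuity of $J$ on $\cK$ gives $K\in\cK_0$.
\end{proof}

\subsection{Gradient and Hessian expressions}

\begin{lem}\label{lem:deriv}
For $K\in\cK$ and $E\in\mathbb{R}^{m\times n}$, let $Y'=\frac{d}{dt}Y_{K+tE}|_{t=0}$. Then
\[
\nabla J(K)=2M_KY_K,\qquad
\nabla^2J(K)[E,E]=2\Tr(E^\top N_KEY_K)+4\langle M_KY',E\rangle .
\]
\end{lem}

\begin{proof}
Replace $E$ by $tE$ in \eqref{eq:Jdiff} and expand to second order in $t$.
\end{proof}

Equivalent formulas appear in \citet{zhangjia}. At $K_*$ the Hessian is the map $E\mapsto2N_*EY_*$. Its extreme eigenvalues are $2\mu$ and $2\ell$, so $\chi$ is its condition number.

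\subsection{Smoothness property}

From now on, set
\[
p=1\ \text{ if } C=0 \text{ and } D=0,\qquad p=2\ \text{ otherwise.}
\]

\begin{thm}\label{thm:smooth}
For all $K\in\cK$ and all $E$ with $\|E\|_F=1$,
\begin{align}
|\nabla^2J(K)[E,E]|&\le103\,\ell h^3,\label{eq:S1}\\
|\nabla^2J(K)[E,E]|&\le\ell h^p\Big(6+\frac{30\kappa}{\sqrt\mu}\|\nabla J(K)\|_F\Big).\label{eq:S2}
\end{align}
\end{thm}

The proof is given in Appendix \ref{app:smooth}. Section 5 shows that curvature of order $h^3$ does occur. By \eqref{eq:S2}, it occurs only where the gradient is large, and there a short step still makes progress.

\subsection{Gradient domination property}

\begin{thm}\label{thm:dom}
For all $K\in\cK$,
\begin{equation}\label{eq:dom}
\|\nabla J(K)\|_F^2\ \ge\ \frac{4\mu\delta}{(1+2\kappa\sqrt\delta)^2}\ \ge\ \frac{4\mu\delta}{5h}.
\end{equation}
\end{thm}

The proof is given in Appendix \ref{app:dom}.

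\begin{remark}
Both constants in the first inequality are optimal. For any problem, its two sides are asymptotically equal as $K\to K_*$ along an eigenvector of the Hessian for the eigenvalue $2\mu$. For $dX=u\,dt$ with $Q=R=\Sigma_0=1$, we have $\mu=\frac12$ and $\kappa=\sqrt2$, and both sides tend to $\frac14$ as $K\to-\infty$.
\end{remark}

\section{Gradient methods and convergence analysis}

We state the rates for the cost. In each case, \eqref{eq:dist} converts them into rates for $\|K-K_*\|_F$. We begin with the gradient flow
\begin{equation}\label{eq:flow}
\dot K_t=-\nabla J(K_t),\qquad K_0\in\cK .
\end{equation}

\begin{thm}\label{thm:flow}
The solution of \eqref{eq:flow} exists for all $t\ge0$, stays in $\cK_0$, and satisfies
\[
\delta(K_t)\le\delta_0\exp(8h_0-4\mu t).
\]
\end{thm}

\begin{proof}
The cost does not increase along the flow, so Corollary \ref{cor:compact} gives global existence. Let $\Psi(x)=\log x+8\kappa\sqrt x+4\kappa^2x$. Then $\Psi'(x)=(1+2\kappa\sqrt x)^2/x$, and \eqref{eq:dom} yields $\frac{d}{dt}\Psi(\delta(K_t))\le-4\mu$ as long as $\delta(K_t)>0$. It remains to note that $\log x\le\Psi(x)\le\log x+8(1+\kappa^2x)$.
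\end{proof}

\begin{remark}
Assumption (H2) is necessary. If all trajectories converge to the same gain in $\cK$, that gain minimizes $J$, because $J$ does not increase along them. It is the only minimizer, because every minimizer is an equilibrium.
\end{remark}

We turn to gradient descent,
\begin{equation}\label{eq:gd}
K_{j+1}=K_j-\alpha_j\nabla J(K_j),\qquad K_0\in\cK .
\end{equation}
By \eqref{eq:dom}, the gradient vanishes only at $K_*$, where the iteration stops.

\begin{thm}\label{thm:const}
Let $L=103\,\ell h_0^3$ and $0<\alpha_j<2/L$. Then all iterates lie in $\cK_0$, and
\[
\delta_j\le\delta_0\exp\Big(h_0-\frac{2\mu}{5}\sum_{i<j}\alpha_i\big(1-\tfrac12L\alpha_i\big)\Big).
\]
In particular, with $\alpha_j=1/L$ we have $\delta_j\le\eps$ as soon as
\[
j\ge515\,\chi h_0^3\big(h_0+\log(\delta_0/\eps)\big).
\]
\end{thm}

\begin{proof}
Let $K\in\cK_0$ and $G=\nabla J(K)\ne0$. Let $[0,\tau]$ be the largest interval on which $K-tG\in\cK_0$. Then $0<\tau<\infty$. Since $\cK_0$ is compact and $\cK$ is open, $J(K-\tau G)=J(K_0)\ge J(K)$. By \eqref{eq:S1},
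\[
J(K-tG)\le J(K)-t\big(1-\tfrac12Lt\big)\|G\|_F^2\qquad(0\le t\le\tau).
\]
Taking $t=\tau$ shows that $\tau\ge2/L$. Hence the iterates stay in $\cK_0$. By \eqref{eq:dom},
\[
\delta_{j+1}\le(1-c_j/h_j)\delta_j,\qquad c_j=\tfrac45\mu\alpha_j\big(1-\tfrac12L\alpha_j\big).
\]
Apply Lemma \ref{lem:rec} with $q=1$.
\end{proof}

To use the finer bound \eqref{eq:S2}, the stepsize has to adapt. Define
\[
\Lambda(K)=\ell\,h(K)^p\Big(6+\frac{60\kappa}{\sqrt\mu}\|\nabla J(K)\|_F\Big),
\]
and recall the condition of \citet{armijo},
\begin{equation}\label{eq:armijo}
J\big(K-\alpha\nabla J(K)\big)\le J(K)-\tfrac12\alpha\|\nabla J(K)\|_F^2 .
\end{equation}

\begin{lem}\label{lem:step}
For every $K\in\cK$, condition \eqref{eq:armijo} holds for all $0<\alpha\le1/\Lambda(K)$.
\end{lem}

\begin{proof}
Put $G=\nabla J(K)$, $g=\|G\|_F$ and $\Lambda=\Lambda(K)$, and assume $g>0$. Consider the conditions
\[
J(K-tG)\le J(K),\qquad\|\nabla J(K-tG)\|_F\le2g .
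\]
They hold for small $t\ge0$. By Corollary \ref{cor:compact}, there is a largest interval $[0,\tau]\subset[0,1/\Lambda]$ on which they hold. On this interval \eqref{eq:S2} bounds the norm of the Hessian by $\Lambda$. Thus, for $0\le t\le\tau$,
\[
J(K-tG)\le J(K)-\tfrac12tg^2,\qquad\|\nabla J(K-tG)\|_F\le(1+t\Lambda)g .
\]
If $\tau<1/\Lambda$, both conditions are strict at $\tau$, which contradicts maximality.
\end{proof}

We consider three stepsize rules.
\begin{itemize}
\item[a.] \emph{Explicit rule:} $\alpha_j=1/\Lambda(K_j)$.
\item[b.] \emph{Exact line search:} $\alpha_j$ minimizes $J(K_j-\alpha\nabla J(K_j))$ over $\alpha>0$.
\item[c.] \emph{Armijo rule:} at $K=K_j$, condition \eqref{eq:armijo} holds for $\alpha_j$ and fails for $2\alpha_j$.
\end{itemize}
The minimizer in rule b exists by Corollary \ref{cor:compact}. Condition \eqref{eq:armijo} holds for all small $\alpha$ and fails for all large $\alpha$. Hence a step satisfying rule c is found from any positive trial value by finitely many doublings or halvings. No system constants are needed, and the trial value may be a positive Barzilai--Borwein step as in the experiments of \citet{zhangjia}.

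\begin{thm}\label{thm:main}
Under any of the rules a, b and c, all iterates lie in $\cK_0$, and
\[
\delta_j\le\delta_0\exp\Big(h_0^{p+1}-\frac{j}{660\chi}\Big).
\]
Thus $\delta_j\le\eps$ as soon as
\[
j\ge660\,\chi\big(h_0^3+\log(\delta_0/\eps)\big).
\]
If $C=0$ and $D=0$, then $h_0^3$ may be replaced by $h_0^2$.
\end{thm}

\begin{proof}
Let $g=\|\nabla J(K_j)\|_F$. By Lemma \ref{lem:step}, rule c gives $2\alpha_j>1/\Lambda(K_j)$. Rule b decreases the cost at least as much as rule a. In all three cases, therefore,
\[
\delta_j-\delta_{j+1}\ge\frac{g^2}{4\Lambda(K_j)}=\frac{g^2}{4\ell h_j^p\,(6+60\kappa g/\sqrt\mu)} .
\]
The right side increases with $g$. By \eqref{eq:dom}, $g\ge\underline g:=2\sqrt{\mu\delta_j}/(1+2\kappa\sqrt{\delta_j})$. Moreover $\kappa\underline g/\sqrt\mu\le1$. Hence
\[
\delta_j-\delta_{j+1}\ge\frac{\underline g^2}{264\,\ell h_j^p}\ge\frac{\delta_j}{330\,\chi h_j^{p+1}} .
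\]
Apply Lemma \ref{lem:rec} with $q=p+1$.
\end{proof}

\section{Examples and lower bounds}

Two explicit examples show that the three bounds in the table are sharp, simultaneously in the conditioning, the initial gap and the accuracy. Both examples have $Q,R,\Sigma_0\succ0$. Below, $c>0$ denotes an absolute constant.

\subsection{Gradient flow and constant stepsizes}

Let $\lambda\ge1$, $n=m=3$ and $A=C=D=0$. Set
\[
B_1=\lambda\begin{bmatrix}3&0\\0&1\end{bmatrix},\qquad
Q_1=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad
\Sigma_1=\begin{bmatrix}1&-2\\-2&5\end{bmatrix},
\]
and take
\[
B=\diag(B_1,1),\quad Q=\diag(Q_1,1),\quad R=\diag(\lambda^2I_2,1),\quad\Sigma_0=\diag(\Sigma_1,1).
\]
For $k_0\ge4$, the gain $K^{(k_0)}=-\diag(k_0^{-1}B_1^{-1},k_0)$ is a stabilizer. Its first block forces a small stepsize, and its second block has a long way to travel.

\begin{thm}\label{thm:low1}
For this problem and $K_0=K^{(k_0)}$, we have $\chi\asymp\lambda^2$ and $h_0\asymp k_0$. Let $0<\eps\le\frac14$.
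\begin{itemize}
\item[a.] If the gradient flow satisfies $\delta(K_t)\le\eps$, then $t\ge c\mu^{-1}(h_0+\log(\delta_0/\eps))$.
\item[b.] Let $\alpha_0\ge\alpha_1\ge\dots>0$ be arbitrary. If $K_1,\dots,K_j\in\cK$ and $\delta_j\le\eps$, then
\[
j\ge c\,\chi h_0^3\big(h_0+\log(\delta_0/\eps)\big).
\]
\end{itemize}
\end{thm}

\begin{proof}
The substitution $v=R^{1/2}u$ reduces the problem to the case $\lambda=1$, and $N_*=R$. So $Y_*$, $\mu$ and $\kappa>0$ do not depend on $\lambda$, and $\chi\asymp\lambda^2$.

At a block diagonal gain, the cost is the sum of the costs of the two blocks and the gradient is block diagonal. Both methods therefore act on the blocks separately. By Lemma \ref{lem:opt}, $K_*$ is block diagonal as well. Write the scalar block of the gain as $-k$, and put $x=k-1$. This block has cost $(k+k^{-1})/2$, and hence gap
\[
f(x)=\frac{x^2}{2(1+x)}\le\delta,\qquad 0<f'(x)=\frac{x(2+x)}{2(1+x)^2}\le\frac{x}{1+x}\quad(x>0).
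\]
In the first block of $K_0$, the closed-loop matrix is $-I_2/k_0$. Its Lyapunov solutions are
\[
Y=\frac{k_0}{2}\Sigma_1,\qquad P=\frac{k_0}{2}Q_1+\frac{1}{2k_0}\diag\big(\tfrac19,1\big).
\]
It follows that $J(K_0)=4k_0+55/(18k_0)$. Thus
\[
k_0/4\le f(k_0-1)\le\delta_0\le J(K_0)\le5k_0,
\]
and $h_0\asymp k_0$.

If $\delta\le\eps\le\frac14$, then $x\le1$ and $x\le2\sqrt\eps$. Starting from $x=k_0-1$, the function $V(x)=x+\log x$ must therefore decrease by at least
\begin{equation}\label{eq:drop}
k_0-2+\tfrac12\log(1/\eps)\ge\tfrac12\big(k_0+\log(1/\eps)\big)\asymp h_0+\log(\delta_0/\eps).
\end{equation}
Along the flow, $x$ stays positive and $\frac{d}{dt}V=-(1+1/x)f'(x)\ge-1$. This proves part a.

For part b, let $G_1$ be the first block of $\nabla J(K_0)$. Lemma \ref{lem:deriv} gives
\[
B_1G_1=\frac{\lambda^2}{2}\big(k_0^2\diag(9,1)Q_1\Sigma_1-\Sigma_1\big),\qquad
Q_1\Sigma_1=\begin{bmatrix}-1&3\\-3&8\end{bmatrix}.
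\]
So $\Tr(B_1G_1)=-\lambda^2(k_0^2/2+3)$. After one step, the first closed-loop block has trace $-2/k_0+\alpha_0\lambda^2(k_0^2/2+3)$. Stability requires this trace to be negative, which forces
\begin{equation}\label{eq:alpha}
\alpha_0<\frac{4}{\lambda^2k_0^3}\le\frac1{16}.
\end{equation}
Now $x_{i+1}\ge x_i\big(1-\alpha_0/(1+x_i)\big)>0$. Since $-\log(1-y)\le2y$ on $[0,\frac12]$, each step decreases $V$ by at most $2\alpha_0$. By \eqref{eq:drop} and \eqref{eq:alpha}, $j\ge\lambda^2k_0^3(k_0+\log(1/\eps))/16$.
\end{proof}

\begin{remark}
The quartic dependence persists if the smoothness constant is updated along the way, as in \citet{cjsb}. Suppose that $\alpha_j\le1/L_j$, where $L_j$ is a Lipschitz constant of $\nabla J$ on $\{J\le J(K_j)\}$. If the scalar block of $K_j$ is $-k$ with $k\ge40$, then $J(K_j)\ge k/2\ge J(K^{(k/10)})$. By the argument for Theorem \ref{thm:const}, a step of size $1/L_j$ from $K^{(k/10)}$ preserves stability. So \eqref{eq:alpha} gives $\alpha_j<4000/(\lambda^2k^3)$. Since $f'\le1$, merely halving $k_0\ge80$ takes at least $c\chi h_0^4$ steps. On the same problem, Theorem \ref{thm:main} gives $O(\chi(h_0^2+\log(\delta_0/\eps)))$ steps in total.
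\end{remark}

\subsection{Exact line search}

Let $\lambda\ge100$ and $n=m=2$, and consider
\begin{gather*}
dX_1=u_1\,dt+\lambda u_2\,dW,\qquad dX_2=-X_2\,dt+(X_1+u_1)\,dW,\\
Q=\diag(1,2),\qquad R=\diag(1,\lambda^2),\qquad\Sigma_0=2I_2 .
\end{gather*}
A high gain on $X_1$ sends noise into $X_2$, and any feedback from $X_2$ to $u_2$ sends it back. This loop creates a long and narrow valley. The proof uses the classical zigzag of steepest descent \citep{akaike}: in the plane, the gradients alternate between two orthogonal lines.

\begin{thm}\label{thm:low2}
This problem has $\chi=\lambda^2$. For every $k_0\ge2$ there is $K_0\in\cK$ with $h_0\asymp k_0$ and the following property. For every $0<\eps\le1$, gradient descent with exact line search satisfies $\delta_j\le\eps$ only if
\[
j\ge\frac{\lambda^2}{880}\big(k_0^3+\log(1/\eps)\big)\ge c\,\chi\big(h_0^3+\log(\delta_0/\eps)\big).
\]
\end{thm}

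\begin{proof}
\emph{Step 1: reduction to a plane.} For $K=\diag(-1-k,z)$, put $e=\lambda z$. Then
\[
A_K=\begin{bmatrix}-1-k&0\\0&-1\end{bmatrix},\quad
C_K=\begin{bmatrix}0&e\\-k&0\end{bmatrix},\quad
B=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
D=\begin{bmatrix}0&\lambda\\1&0\end{bmatrix}.
\]
At $k=z=0$ we find $P_K=Y_K=I$, $M_K=0$ and $N_K=\diag(2,2\lambda^2)$. By Lemma \ref{lem:opt}, this gain is $K_*$. Hence $\chi=\lambda^2$ and $\kappa=(1+\sqrt2)/2$.

For diagonal $K$, the operators $\cL_K$ and $\cL_K^*$ preserve diagonal matrices. If also $K\in\cK$, then $Y_K$, $P_K$, $M_K$ and $\nabla J(K)$ are diagonal. So \eqref{eq:gd} becomes Euclidean gradient descent in the variables $(k,z)$.

The Lyapunov equation for $\diag(y_1,y_2)$ reads
\[
2(1+k)y_1=2+e^2y_2,\qquad2y_2=2+k^2y_1 .
\]
With $w=4(1+k)-k^2e^2$, it gives $wy_1=2(2+e^2)$ and $wy_2=2(2+2k+k^2)$. By Theorem \ref{thm:lyap}, $K\in\cK$ exactly when $w>0$. In that case \eqref{eq:gap} yields
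\begin{equation}\label{eq:delta2}
\delta=2k^2y_1+2e^2y_2=\frac{8\big(k^2+e^2(1+k+k^2)\big)}{w}\ \ge\ \frac{2k^2}{1+k}+2e^2 .
\end{equation}
Differentiation gives
\begin{equation}\label{eq:grad2}
\partial_k\delta=\frac{8k(2+k)(2+e^2)^2}{w^2},\qquad
\partial_z\delta=\frac{16\lambda^2z\,(2+2k+k^2)^2}{w^2}.
\end{equation}

\emph{Step 2: the zigzag set.} Let
\[
\mathcal Z=\big\{(k,z):\ k>0,\ w>0,\ e^2\le8,\ |\partial_z\delta|=\partial_k\delta\big\}.
\]
Use \eqref{eq:grad2} together with $2+k\le2(1+k)$ and $2+2k+k^2\ge(1+k)^2$. On $\mathcal Z$ this gives
\begin{equation}\label{eq:width}
|z|\le\frac{100\,k}{\lambda^2(1+k)^3}.
\end{equation}
Since $\lambda\ge100$, it follows that $|e|\le k/(1+k)^3$. Thus $w\ge3(1+k)$ and $e^2(1+k+k^2)\le k^2$, so that
\begin{equation}\label{eq:up2}
\delta\le\frac{6k^2}{1+k}\qquad\text{on }\mathcal Z .
\end{equation}
Fix $k=k_0$ and let $e$ increase from $0$ to $k_0/(1+k_0)^3$. Throughout, $w>0$ and $e\le1$. The quantity $w^2(\partial_z\delta-\partial_k\delta)$ is negative at the start, and at least $(16\lambda-144)k_0(1+k_0)>0$ at the end. Hence there is a point $(k_0,z_0)\in\mathcal Z$, which we take as $K_0$. By \eqref{eq:delta2} and \eqref{eq:up2}, $k_0\le\delta_0\le6k_0$, so $h_0\asymp k_0$.

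\emph{Step 3: invariance.} Let $(k',z')$ follow $(k,z)\in\mathcal Z$ under exact line search, and put $e'=\lambda z'$. The old gradient is a positive multiple of $(1,\pm1)$, so $k-k'=|z-z'|$. Since $\cK$ is open, the new gradient is orthogonal to the old one. Its two components therefore have equal absolute values.

The cost has decreased, so \eqref{eq:delta2} and \eqref{eq:up2} give $e'^2\le3k^2$. Together with $|e|\le k$, this implies $k-k'\le3k/\lambda$, and hence $k'\ge0.97k>0$. If $k'\ge1$, stability gives $e'^2<4(1+k')/k'^2\le8$. If $k'<1$, then $k<1.04$ and $e'^2\le3k^2<8$. Thus $(k',z')\in\mathcal Z$.

\emph{Step 4: counting the steps.} Applying \eqref{eq:width} at both points, we obtain
\[
k-k'\le|z|+|z'|\le\frac{100(1+0.97^{-3})\,k}{\lambda^2(1+k)^3}\le\frac{210\,k}{\lambda^2(1+k)^3}.
\]
Let $V(x)=x^3/3+\log x$. On $[k',k]$ we have $V'(x)=(1+x^3)/x\le(1+k)^3/(0.97k)$. So each step decreases $V(k)$ by at most $220/\lambda^2$.

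If $\delta_j\le\eps\le1$, then \eqref{eq:delta2} gives $k_j\le1$ and $k_j^2\le\eps$. Therefore
\[
\frac{220\,j}{\lambda^2}\ge V(k_0)-V(k_j)\ge\frac{k_0^3-1}{3}+\frac12\log\frac1\eps\ge\frac14\Big(k_0^3+\log\frac1\eps\Big).\qedhere
\]
\end{proof}

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:low2} show that noise strictly increases the worst-case exponent of $h_0$ for exact line search. We do not know whether the noise-free exponent two is optimal. Also, Theorem \ref{thm:low2} concerns exact line search, and does not exclude a better exponent for some other adaptive rule.
\end{remark}

\appendix

\section{Auxiliary lemmas}

\begin{lem}\label{lem:norm}
Let $S=Y_*^{1/2}$ and $T=N_*^{-1/2}$. The substitution $X=S\hat X$, $u=T\hat u$, $\hat K=T^{-1}KS$ produces a problem with $\hat Y_*=I$ and $\hat N_*=I$. It leaves $J$, $\kappa$, $\delta$, $h$ and $r$ unchanged. Moreover, for $\hat E=T^{-1}ES$,
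\[
\|\hat E\|_F^2\le\ell\|E\|_F^2,\qquad\|\nabla\hat J(\hat K)\|_F\le\mu^{-1/2}\|\nabla J(K)\|_F .
\]
\end{lem}

\begin{proof}
The new data are $\hat A=S^{-1}AS$, $\hat C=S^{-1}CS$, $\hat B=S^{-1}BT$, $\hat D=S^{-1}DT$, $\hat Q=SQS$, $\hat R=TRT$ and $\hat\Sigma_0=S^{-1}\Sigma_0S^{-1}$. The Lyapunov equations give
\[
\hat Y_{\hat K}=S^{-1}Y_KS^{-1},\qquad\hat P_{\hat K}=SP_KS,\qquad\hat N_{\hat K}=TN_KT,\qquad\hat J(\hat K)=J(K).
\]
Each norm in the definition of $\kappa$ has the form $\|V^\top\Sigma_0^{-1}V\|^{1/2}$ with $V\in\{BT,S,DT,C_*S\}$. The substitution replaces $V$ by $S^{-1}V$ and $\Sigma_0^{-1}$ by $S\Sigma_0^{-1}S$, so these norms do not change. The two inequalities follow from $\nabla J=T^{-1}(\nabla\hat J)S$ and the bounds $\mu\|U\|_F^2\le\|T^{-1}US\|_F^2\le\ell\|U\|_F^2$.
\end{proof}

\begin{lem}\label{lem:pert}
Assume $Y_*=I$ and $N_*=I$. For $U\in\mathbb{R}^{m\times n}$ put
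\[
\cB(U)=BU+U^\top B^\top+DUC_*^\top+C_*U^\top D^\top .
\]
Then, for $V\in\mathbb{S}^n$ and $\Gamma\in\mathbb{S}^m$,
\begin{gather*}
\cL_K(V)=\cL_{K_*}(V)+\cB(\Delta V)+D\Delta V\Delta^\top D^\top,\\
\pm\cB(U)\preceq\kappa\|U\|\Sigma_0,\qquad\pm D\Gamma D^\top\preceq\kappa^2\|\Gamma\|\Sigma_0 .
\end{gather*}
\end{lem}

\begin{proof}
The identity is a direct expansion. For the inequalities, note that $\|\Sigma_0^{-1/2}D\|\le\kappa$ and
\[
\|\Sigma_0^{-\frac12}\cB(U)\Sigma_0^{-\frac12}\|\le2\big(\|\Sigma_0^{-\frac12}B\|\|\Sigma_0^{-\frac12}\|+\|\Sigma_0^{-\frac12}D\|\|\Sigma_0^{-\frac12}C_*\|\big)\|U\|\le\kappa\|U\|.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:rec}
Let $q\in\{1,2,3\}$, let $\delta_j,c_j\ge0$, and put $h_j=1+\kappa^2\delta_j$. If $\delta_{j+1}\le(1-c_jh_j^{-q})\delta_j$ for all $j$, then
\[
\delta_j\le\delta_0\exp\Big(h_0^q-\frac12\sum_{i<j}c_i\Big).
\]
\end{lem}

\begin{proof}
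We may assume that the terms under consideration are positive. Put $\eta=c_jh_j^{-q}$. Then
\[
\log\delta_j-\log\delta_{j+1}\ge\eta,\qquad
h_j^q-h_{j+1}^q\ge h_j^{q-1}(h_j-h_{j+1})\ge\eta h_j^{q-1}(h_j-1).
\]
For $h\ge1$ we have $h^{q-1}(2-h)\le2$, that is, $1+h^{q-1}(h-1)\ge h^q/2$. Hence $\log\delta_j+h_j^q$ decreases by at least $c_j/2$ in step $j$. Summing proves the claim.
\end{proof}

\section{Properties of $J(K)$}

By Lemma \ref{lem:norm}, it suffices to prove Theorems \ref{thm:smooth} and \ref{thm:dom} when $Y_*=I$ and $N_*=I$, so that $\mu=\ell=1$. We drop the subscript $K$ from $Y,M,N$, and put $g=\|\nabla J(K)\|_F$ and $s=\kappa^2\delta\le h$. Recall from \eqref{eq:gap} and \eqref{eq:YN} that
\begin{equation}\label{eq:recall}
\|\Delta Y^{1/2}\|_F=\sqrt\delta,\qquad\|Y\|\le3h,\qquad\|Y^{-1}\|\le1+\kappa r\le\tfrac32h,\qquad I\preceq N\preceq hI .
\end{equation}

\subsection{Smoothness}\label{app:smooth}

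\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $\|E\|_F=1$.

\emph{Step 1: the derivative $Y'$.} Differentiate $\cL_{K+tE}(Y_{K+tE})=-\Sigma_0$ at $t=0$. By Lemma \ref{lem:pert},
\[
-\cL_K(Y')=\cB(EY)+D\big(EY\Delta^\top+\Delta YE^\top\big)D^\top .
\]
By \eqref{eq:recall}, $\|EY\|\le3h$ and $\|\Delta YE^\top\|\le\sqrt{3h\delta}$. Hence
\[
\pm\cL_K(Y')\preceq\kappa\big(3h+2\sqrt{3hs}\big)\Sigma_0\preceq7\kappa h\,\Sigma_0 .
\]
Now \eqref{eq:comp} gives $\|Y^{-1/2}Y'Y^{-1/2}\|\le7\kappa h$. Also $\|EY^{1/2}\|_F^2\le3h$. Lemma \ref{lem:deriv} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:Hmid}
|\nabla^2J(K)[E,E]|\le6h^2+28\sqrt3\,\kappa h^{3/2}\|MY^{1/2}\|_F .
\end{equation}

\emph{Step 2: proof of \eqref{eq:S2} with $p=2$.} Since $MY^{1/2}=\frac12\nabla J(K)Y^{-1/2}$, we have $\|MY^{1/2}\|_F\le\frac12g\sqrt{3h/2}$. Insert this in \eqref{eq:Hmid}. The second term is then at most $21\sqrt2\,\kappa h^2g\le30\kappa h^2g$.

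\emph{Step 3: proof of \eqref{eq:S1}.} Subtracting $M_*=0$ from $M$ gives
\[
M=N\Delta+B^\top Z+D^\top ZC_* .
\]
For every $U$, Lemma \ref{lem:pert} and $Z\succeq0$ imply
\[
2\langle B^\top Z+D^\top ZC_*,U\rangle=\Tr\big(Z\cB(U)\big)\le\kappa\delta\|U\|_F .
\]
So $\|B^\top Z+D^\top ZC_*\|_F\le\kappa\delta/2$, and
\[
\kappa\|MY^{1/2}\|_F\le h\sqrt s+\tfrac12s\sqrt{3h}\le2h^{3/2}.
\]
Thus \eqref{eq:Hmid} is at most $(6+56\sqrt3)h^3\le103h^3$.

\emph{Step 4: proof of \eqref{eq:S2} with $p=1$.} Here $C=0$ and $D=0$, so $N=I$ and $A_K$ is Hurwitz. Moreover $\kappa=2\|\tilde B\|\|\Sigma_0^{-1/2}\|$, where $\tilde B=\Sigma_0^{-1/2}B$. For real $\omega$ let $F=(i\omega I-A_K)^{-1}$. We first show that
\begin{equation}\label{eq:allpass}
\|\Sigma_0^{1/2}Y^{-1}F\Sigma_0^{1/2}\|\le2 .
\end{equation}
This is a form of the classical all-pass identity; compare \citet{glover}. Given $v\in\mathbb{C}^n$, put $x=F\Sigma_0^{1/2}v$ and $y=\Sigma_0^{1/2}Y^{-1}x$. The Lyapunov equation gives
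\[
Y^{-1}A_K+A_K^\top Y^{-1}=-Y^{-1}\Sigma_0Y^{-1}.
\]
Multiply $i\omega x=A_Kx+\Sigma_0^{1/2}v$ on the left by $x^HY^{-1}$ and take real parts. The result is $\frac12|y|^2=\operatorname{Re}(y^Hv)$, which proves \eqref{eq:allpass}.

Put $\Phi=MF\Sigma_0^{1/2}$ and $V=EF\Sigma_0^{1/2}$. Since $M=\frac12\nabla J(K)Y^{-1}$, inequality \eqref{eq:allpass} gives $\|\Phi\|\le g\|\Sigma_0^{-1/2}\|$ for all $\omega$. By Plancherel's theorem,
\[
Y=\frac1{2\pi}\int_{\mathbb{R}}F\Sigma_0F^H\,d\omega .
\]
The derivative of $F$ in the direction $E$ is $FBEF$. We may differentiate under the integral, because $\|F\|=O((1+|\omega|)^{-1})$ locally uniformly in $K$. Hence
\[
\langle MY',E\rangle=\frac1{2\pi}\int_{\mathbb{R}}\Tr\big(\Phi\tilde BVV^H+\Phi V^H\tilde B^\top V^H\big)\,d\omega .
\]
The integrand has modulus at most $2\|\Phi\|\|\tilde B\|\|V\|_F^2\le\kappa g\|V\|_F^2$. Furthermore,
\[
\frac1{2\pi}\int_{\mathbb{R}}\|V\|_F^2\,d\omega=\Tr(EYE^\top)\le3h .
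\]
Lemma \ref{lem:deriv} now gives $|\nabla^2J(K)[E,E]|\le6h+12\kappa hg$, which implies \eqref{eq:S2}.
\end{proof}

\subsection{Gradient domination}\label{app:dom}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
Assume $K\ne K_*$, so that $r=\|\Delta\|_F>0$. Apply \eqref{eq:Jdiff} with $K'=K_*$, and then use \eqref{eq:recall}:
\[
\delta+r^2\le\delta+\Tr(\Delta^\top N\Delta)=2\langle M,\Delta\rangle=\langle\nabla J(K)Y^{-1},\Delta\rangle\le g\,r(1+\kappa r).
\]
On the other hand, $\delta+r^2\ge2r\sqrt\delta$ and $\delta+r^2\ge r^2$. Therefore
\[
(1+2\kappa\sqrt\delta)(\delta+r^2)\ge2\sqrt\delta\,r(1+\kappa r).
\]
Together these give $g\ge2\sqrt\delta/(1+2\kappa\sqrt\delta)$. The second inequality in \eqref{eq:dom} follows from $(1+2\sqrt s)^2\le5(1+s)$.
\end{proof}

\end{document}
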